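# When does the wrong model predict well? Pseudo-moment matching, the entropy gap and approximate MAP

Claude

*Autonomous unpublished manuscript*

## Abstract

Wainwright, Jaakkola and Willsky proposed fitting a graphical model with a convex surrogate for the log partition function, and then using the same surrogate to compute posteriors from new observations. They asked how biased the result is. We answer this question for binary pairwise models observed in Gaussian noise.

For the tree-reweighted method and any data distribution, the excess risk integrated over signal-to-noise ratios is at most twice the entropy gap at the matched moments. For bounded degree and bounded parameters, the errors of estimation and inference cannot cancel: in a broad family of variational methods, nearly optimal prediction across noise levels requires nearly correct parameters and a nearly correct log partition function. Under the same bounds, on classes of graphs closed under replication, such prediction is tractable exactly when the MAP value has a first-order additive approximation scheme. Node and edge moments then suffice as input. This covers attractive models at every temperature. For mixed couplings, it leaves the computational threshold at tree uniqueness, unless NP = RP. Finally, assuming one-way functions, we give a distribution (not a sparse pairwise model) that is easy to denoise exactly, but on which no efficient convex potential improves asymptotically on treating the spins as independent.

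## 1 Introduction

A graphical model is often fitted in order to make predictions from later, noisy measurements. Both steps depend on the log partition function, which is generally intractable. When both steps are approximated, one may hope that their errors will offset each other, so that good predictions can be had without solving either problem.

Wainwright, Jaakkola and Willsky [19] gave this hope a concrete form. Their estimator matches the tree-reweighted pseudomarginals to the moments of the data. The estimated parameters are wrong, yet tree-reweighted inference returns the right marginals until new observations arrive. They left open the bias after observations arrive. Wainwright [18] later bounded this bias by a supremum, over all perturbations, of a difference of Hessians. He also showed that inconsistent parameters can be preferable when the inference method is fixed. These results do not determine when the combination can approach the Bayes risk.

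We determine this for binary variables and Gaussian observations. There are four main results.

1. **The bias of the original method.** For every data distribution, the integrated bias of the tree-reweighted method is at most $2\gamma$, where $\gamma$ is its entropy gap per node. When the fitted parameters are bounded, it is at least of order $\gamma^2/\log(6/\gamma)$ (Corollary 1).
2. **Errors do not cancel.** Consider any convex surrogate lying between the mean field bound and the bound that ignores all mutual informations. Fit it in any manner. For bounded degree and bounded parameters, small integrated bias forces both the parameters and the log partition function to be nearly correct (Theorem 2).
3. **A characterization.** Under these bounds, and for classes closed under replication, tractable and nearly optimal variational prediction is equivalent to approximate maximum a posteriori (MAP) computation, in the first-order sense of Section 5.1. Whenever it is possible, pseudo-moment matching achieves it from $O(\log N)$ samples at fixed accuracy (Theorem 5).
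4. **A cost of convexity.** Assuming one-way functions, every efficient convex potential can fail on a distribution that another efficient algorithm denoises exactly (Theorem 6).

Our starting point is the I-MMSE identity [9]. For exact inference under a wrong prior, Verdú [17] identified the integrated excess risk with twice a relative entropy. Theorems 1 and 2 treat the case in which the inference is wrong as well. They are related to area theorems in coding [13], and Theorem 1 uses an infinitesimal form of the fact that clamping improves the tree-reweighted bound [21]. Computing accurate parameters from moments is hard in general [2, 14], but this does not exclude predicting well with inaccurate ones.

The positive direction uses a reduction from the log partition function to MAP on a constant number of copies of the model (Theorem 4). It combines the inflated MAP problems of Hazan and Jaakkola [11], whose full version has exponential size, with the Boué–Dupuis formula [1] and stochastic localization [5]. Risteski [15] obtained additive approximations for dense and low-rank models by convex hierarchies. For log-supermodular models, Liu and Yin [12] obtain small relative error in subexponential time, and we claim no improvement on that result.

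Section 2 fixes notation, and Section 3 relates the bias to the entropy gap. Section 4 constructs upper bounds from MAP problems, and Section 5 proves the characterization. Section 6 treats the cost of convexity, and Section 7 discusses what remains open.

## 2 Notation and background

**Models:** Let $G=(V,E)$ have $N$ nodes. For $x\in\{-1,1\}^N$, let $\phi(x)$ list the spins $x_s$ and the edge products $x_sx_t$. Define

$$p_\theta(x)=e^{\theta\cdot\phi(x)-\Phi(\theta)},\qquad \Phi(\theta)=\log\sum_x e^{\theta\cdot\phi(x)},\qquad \Phi_\infty(\theta)=\max_x\theta\cdot\phi(x).$$

The *width* of $\theta$ is $w(\theta)=\max_s(|\theta_s|+\sum_t|\theta_{st}|)$. For $y\in\mathbb R^N$, the parameter $\theta+y$ is obtained by adding $y$ to the node components. Unmarked norms are Euclidean, and $D$ denotes relative entropy.

**Surrogates:** Let $\mathrm{TREE}(G)$ be the set of locally consistent node and edge pseudomarginals. For such a collection $T$, write $\theta\cdot T$ for the corresponding average of $\theta\cdot\phi$. Given edge weights $\mu\ge0$, set

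$$H_\mu(T)=\sum_sH(T_s)-\sum_{(s,t)}\mu_{st}I_{st}(T_{st}),\qquad \mathcal H_\mu(\theta)=\max_{T\in\mathrm{TREE}(G)}\{\theta\cdot T+H_\mu(T)\},$$

where $I_{st}$ is mutual information. Restricting the maximum to product pseudomarginals gives the mean field bound $\mathcal H_{\rm MF}$. A *surrogate with slack $\eta$* is any convex function $\mathcal H$ such that

$$\mathcal H_{\rm MF}-\eta N\le\mathcal H\le\mathcal H_0+\eta N. \tag{1}$$

The functions $\Phi$, $\mathcal H_{\rm MF}$ and every $\mathcal H_\mu$ have slack zero. This includes the globally optimized Bethe approximation. Since a surrogate is at most $\|\theta\|_1$ plus a constant, its subgradients have entries in $[-1,1]$.

**Prediction:** Let $X\sim p$, where $p$ is an arbitrary distribution on $\{-1,1\}^N$, and put $P=\mathbb E\phi(X)$. At signal-to-noise ratio $\lambda$ we observe

$$Y_\lambda=\lambda X+\sqrt\lambda\,\xi,$$

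with $\xi$ an independent standard Gaussian vector. Thus the observations are generated from the signal, as in [18], whereas the experiments in [19] use independent perturbations. The posterior is proportional to $p(x)e^{Y_\lambda\cdot x}$. The Bayes predictor, and the predictor defined by a pair $(\mathcal H,\widehat\theta)$, are

$$m_\lambda=\mathbb E[X\mid Y_\lambda],\qquad \widehat m_\lambda=\nabla_y\mathcal H(\widehat\theta+y)\big|_{y=Y_\lambda}.$$

The gradient exists almost surely. The *bias* and *integrated bias* are

$$b(\lambda)=\frac1N\mathbb E\|\widehat m_\lambda-m_\lambda\|^2\le4,\qquad B_L=\int_0^Lb(\lambda)\,d\lambda .$$

Equivalently, $b(\lambda)$ is the excess mean squared error per node. The *gap* is

$$\gamma=\frac1N\big[\mathcal H(\widehat\theta)-\widehat\theta\cdot P-H(p)\big]=\frac1N\big[\mathcal H(\widehat\theta)-\Phi(\widehat\theta)+D(p\|p_{\widehat\theta})\big]. \tag{2}$$

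Pseudo-moment matching minimizes $\gamma$ over $\widehat\theta$.

**The Gaussian channel:** Write $I(\lambda)=I(X;Y_\lambda)$, $q(\lambda)=\mathbb E\|m_\lambda\|^2/N$ and $\Lambda(y)=\log\mathbb E e^{y\cdot X}$. Note that $m_\lambda=\nabla\Lambda(Y_\lambda)$.

**Lemma 1.** *(a) We have $I'(\lambda)=\frac N2(1-q(\lambda))$ and $Nq'(\lambda)=\mathbb E\sum_{s,t}\mathrm{Cov}(X_s,X_t\mid Y_\lambda)^2$.*

*(b) We have $0\le H(p)-I(\lambda)\le Ne^{-\lambda/2}$.*

*(c) The law of $a\lambda X+\sqrt\lambda\xi$ has relative entropy $a^2\lambda N/2-I(a^2\lambda)$ with respect to the law of $\sqrt\lambda\xi$. In particular, $\mathbb E\Lambda(Y_\lambda)=\lambda N-I(\lambda)$.*

*(d) For every convex Lipschitz function $\Psi$ and every $\lambda>0$,*

$$\frac{d}{d\lambda}\mathbb E\Psi(Y_\lambda)=\mathbb E\Big[\nabla\Psi(Y_\lambda)\cdot\Big(X+\frac{\xi}{2\sqrt\lambda}\Big)\Big].$$

*Proof.* Part (a) is standard [5, 9]. For (b), write $Y=Y_\lambda$. The variables $Y_sX_s$ are independent $\mathcal N(\lambda,\lambda)$ variables, so $\mathbb Ee^{-Y_sX_s}=e^{-\lambda/2}$. Bounding conditional entropy by a cross-entropy gives $H(X\mid Y)\le\sum_s\mathbb E\log(1+e^{-2Y_sX_s})$. Now use $\log(1+u)\le\sqrt u$. Part (c) follows from the chain rule and the fact that $Y_\lambda$ has density $e^{\Lambda-\lambda N/2}$ with respect to $\sqrt\lambda\xi$. Part (d) follows by dominated convergence. □

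## 3 Bias and the entropy gap

### 3.1 The tree-reweighted method

Let $\mu_{st}>0$ be the edge appearance probabilities of a distribution $\mu(\mathcal T)$ on spanning trees. We use the following result from [19, 20]. The value $\mathcal H_\mu(\theta)$ is the minimum of $\sum_{\mathcal T}\mu(\mathcal T)\Phi(\theta^{\mathcal T})$ over tree-structured parameters that average to $\theta$. At the minimum, all trees have the same node means, and these are the node derivatives of $\mathcal H_\mu$.

**Theorem 1.** *For this surrogate, every $p$ and every $\widehat\theta$,*

$$\frac12\int_0^\infty\mathbb E\|X-\widehat m_\lambda\|^2\,d\lambda\le\mathcal H_\mu(\widehat\theta)-\widehat\theta\cdot P. \tag{3}$$

*Equivalently, $B_\infty\le2\gamma$.*

*Proof.* Let $\Psi(y)=\mathcal H_\mu(\widehat\theta+y)$ and $\tau=\nabla\Psi(y)$. Adding $h$ to the parameter of node $s$ in each optimal tree gives

$$\Psi(y+he_s)-\Psi(y)\le\log(\cosh h+\tau_s\sinh h)\le\tau_sh+h^2/2 .$$

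By convexity and the last bound, $\tau_s$ is 1-Lipschitz in $y_s$. By the first bound, $\partial\tau_s/\partial y_s\le1-\tau_s^2$ almost everywhere. Lemma 1(d) and Gaussian integration by parts yield

$$\frac d{d\lambda}\mathbb E\Psi(Y_\lambda)\le\mathbb E\Big[\widehat m_\lambda\cdot X+\frac{N-\|\widehat m_\lambda\|^2}2\Big]=N-\frac12\mathbb E\|X-\widehat m_\lambda\|^2 .$$

Also $\Psi(Y_L)\ge\widehat\theta\cdot\phi(X)+Y_L\cdot X$, which has mean $\widehat\theta\cdot P+LN$. Integrating over $[0,L]$ and letting $L\to\infty$ proves (3). For the Bayes predictor, the left side of (3) equals $H(p)$ by Lemma 1. Subtracting gives $B_\infty\le2\gamma$. □

The right side of (3) is the expected training objective of [19]. The theorem holds for every $\widehat\theta$, so it also applies to estimates made from finite samples.

### 3.2 Errors do not cancel

We first show that all surrogates behave alike when the observations are strong. For a configuration $x$, let $\ell_s=\theta_s+\sum_t\theta_{st}x_t$ and

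$$S(y)=(\theta+y)\cdot\phi(x)+\sum_s\log\big(1+e^{-2(\ell_s+y_s)x_s}\big).$$

Then $\partial S/\partial y_s=\tanh(\ell_s+y_s)$, so the Hessian of $S$ is at most the identity.

**Lemma 2.** *If $\mathcal H$ has slack $\eta$ and $w(\theta)\le W$, then for all $x$ and $y$,*

$$-\eta N\le\mathcal H(\theta+y)-(\theta+y)\cdot\phi(x)\le\eta N+\sum_se^{W-y_sx_s}, \tag{4}$$

$$|\mathcal H(\theta+y)-S(y)|\le\eta N+4e^{6W}\sum_{(s,t)}|\theta_{st}|e^{-y_sx_s-y_tx_t}. \tag{5}$$

*Proof.* For $T\in\mathrm{TREE}(G)$, put $d_s=T_s(-x_s)$ and $d_{st}=T_{st}(-x_s,-x_t)\le\min(d_s,d_t)$. Then

$$(\theta+y)\cdot T-(\theta+y)\cdot\phi(x)=-2\sum_s(\ell_s+y_s)x_sd_s+4\sum_{(s,t)}\theta_{st}x_sx_td_{st}. \tag{6}$$

An edge moment of $T$ differs from $x_sx_t$ by at most $2(d_s+d_t)$. Hence (6) is at most $\sum_s(2W-2y_sx_s)d_s$. For the binary entropy $H_2$, we have $\max_d\{ad+H_2(d)\}=\log(1+e^a)\le e^{a/2}$. This proves the upper bound in (4). The point mass at $x$ gives the lower bound.

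For the lower bound in (5), use the product distribution with $d_s=(1+e^{2(\ell_s+y_s)x_s})^{-1}$. For the upper bound, replace the last term of (6) by $4\sum|\theta_{st}|\min(d_s,d_t)$, add $\sum_sH_2(d_s)$, and maximize over $d$. Optimality in coordinate $s$ gives $\log\frac{d_s}{1-d_s}\le6W-2y_sx_s$. In both cases, therefore,

$$\min(d_s,d_t)\le\sqrt{d_sd_t}\le e^{6W-y_sx_s-y_tx_t}.$$

The remaining terms sum to exactly $S(y)$ in the first case, and to at most $S(y)$ in the second. Now apply (1). □

**Theorem 2.** *Let $\mathcal H$ have slack $\eta$, and let $w(\widehat\theta)\le W$.*

*(a) For every $p$ and every $L\ge1$,*

$$|\gamma|\le\eta+3e^{W-L/2}+2\sqrt{LB_L}.$$

*(b) Suppose also that $p=p_\theta$ with $w(\theta)\le W$, and that $G$ has degree at most $\Delta$. Let $0<\zeta\le e^{-2}$ and $L=\log(1/\zeta)$. If $\eta\le\zeta$ and $B_L\le\zeta$, then*

$$\|\widehat\theta-\theta\|_1+|\mathcal H(\theta)-\Phi(\theta)|\le C(\Delta,W)\,\zeta^{1/5}N .$$

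*Proof.* (a) Set $F(\lambda)=\mathbb E[\Lambda(Y_\lambda)-\mathcal H(\widehat\theta+Y_\lambda)]+\mathcal H(\widehat\theta)$, so that $F(0)=0$. Lemma 1(b,c) and inequality (4), with $x=X$, give

$$|F(L)/N-\gamma|\le\eta+e^{W-L/2}.$$

Lemma 1(d) and Cauchy–Schwarz give

$$|F'(\lambda)|/N\le\sqrt{b(\lambda)}+\sqrt{b(\lambda)/(4\lambda)} .$$

The first term has integral at most $\sqrt{LB_L}$ over $[0,L]$. Split the integral of the second at $e^{-L}$. Since $b\le4$, it is at most

$$2e^{-L/2}+\tfrac12\sqrt{(L+\log L)B_L}\le2e^{-L/2}+\sqrt{LB_L}.$$

This proves (a).

(b) Below, $c$ and $C$ are positive constants depending only on $\Delta$ and $W$. Choose $\lambda\in[L-1,L]$ with $b(\lambda)\le\zeta$, and write $Y=Y_\lambda$. Form $\widehat S$ and $\widehat\ell$ from $\widehat\theta$ and $x=X$, and form $\ell$ from $\theta$ and $X$. Let

$$\rho=\sup_{\|z\|_\infty\le1}|\mathcal H(\widehat\theta+Y+z)-\widehat S(Y+z)|.$$

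By (5), $\mathbb E\rho\le\eta N+CNe^{-\lambda}\le C\zeta N$. Put $v=\widehat m_\lambda-\nabla\widehat S(Y)$ and $z=v/2$. Convexity of $\mathcal H$ and smoothness of $\widehat S$ give $v\cdot z\le\|z\|^2/2+2\rho$. Hence $\|v\|^2\le16\rho/3$.

The same argument applies to the pair $(\Phi,\theta)$, whose predictor is $m_\lambda$. The triangle inequality now gives

$$\sum_s\mathbb E\big[\tanh(Y_s+\widehat\ell_s)-\tanh(Y_s+\ell_s)\big]^2\le C\zeta N.$$

Given $X$, the event $|Y_s|\le1$ has probability at least $c\lambda^{-1/2}e^{-\lambda/2}\ge c\sqrt{\zeta/L}$. On this event, the two hyperbolic tangents differ by at least $c|\widehat\ell_s-\ell_s|$. Therefore

$$\sum_s\mathbb E(\widehat\ell_s-\ell_s)^2\le CN\sqrt{\zeta L}.$$

Under $p_\theta$, every conditional spin probability is at least $e^{-2W}/2$. The law of the neighbors of $s$ is thus pointwise at least $e^{-2W\Delta}$ times the uniform law. Spins are orthonormal and centered under the uniform law, so $\|\widehat\theta-\theta\|^2\le CN\sqrt{\zeta L}$. There are at most $(\Delta+1)N$ parameters, which gives

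$$\|\widehat\theta-\theta\|_1\le CN(\zeta L)^{1/4}\le CN\zeta^{1/5}.$$

Finally, $\mathcal H(\theta)-\Phi(\theta)=\mathcal H(\theta)-\theta\cdot P-H(p)$ differs from $\gamma N$ by at most $2\|\widehat\theta-\theta\|_1$. Part (a) completes the proof. □

**Corollary 1.** *Let $p$ have positive edge marginals, and let $\widehat\theta$ be the tree-reweighted pseudo-moment matching estimate computed from $P$. Let $p_{\mathcal T}$ be the distribution on tree $\mathcal T$ with the same edge marginals as $p$. Then $\gamma N=\sum_{\mathcal T}\mu(\mathcal T)D(p\|p_{\mathcal T})$. If $\gamma>0$, then*

$$\frac{\gamma^2}{32\,[\,w(\widehat\theta)+\log(6/\gamma)\,]}\le B_\infty\le2\gamma .$$

*Proof.* Matching gives $\gamma N=H_\mu(P)-H(p)=\sum_{\mathcal T}\mu(\mathcal T)[H(p_{\mathcal T})-H(p)]$. This is the stated formula, and it shows that $\gamma\le\log2$. Apply Theorem 1, and Theorem 2(a) with $L=2w(\widehat\theta)+2\log(6/\gamma)$. □

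### 3.3 Accurate surrogates predict well

For the converse, we smooth the surrogate, since close function values need not give close gradients. Define

$$\mathcal H^\kappa(\theta)=\min_{z\in\mathbb R^N}\Big\{\mathcal H(\theta-z)+\frac{\|z\|^2}{2\kappa}\Big\}+\frac{\kappa N}2 . \tag{7}$$

In the dual, this adds $\frac\kappa2\sum_s(1-\tau_s^2)$ to the entropy, where $\tau$ is the vector of node means. Hence $\mathcal H\le\mathcal H^\kappa\le\mathcal H+\kappa N/2$. The node gradient of $\mathcal H^\kappa$ equals $z/\kappa$ at the minimizer, and it is $1/\kappa$-Lipschitz in the node parameters.

**Theorem 3.** *Let $0<\delta\le1/2$. Suppose that $\mathcal H$ is convex, that $\Phi\le\mathcal H\le\Phi+\delta^3N$, and that $D(p\|p_{\widehat\theta})\le\delta^3N$. With $\kappa=\delta^2$, the predictor of $(\mathcal H^\kappa,\widehat\theta)$ satisfies*

$$b(\lambda)\le2\big[q(\lambda)-q((1-\delta)^2\lambda)\big]+5\delta+5\delta/\lambda. \tag{8}$$

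*Consequently, $B_L\le14\delta L+5\delta\log(1/\delta)$ for every $L\ge1$.*

*Proof.* Let $\Psi(y)=\mathcal H(\widehat\theta+y)-\Phi(\widehat\theta)$, with conjugate $\Psi^*$, and define $\Psi^\kappa$ from $\mathcal H^\kappa$ in the same way. Dropping the subscript $\lambda$, the predictor $\widehat m$ attains the maximum in

$$\Psi^\kappa(Y)=\max_\tau\Big\{Y\cdot\tau-\Psi^*(\tau)+\frac\kappa2(N-\|\tau\|^2)\Big\}. \tag{9}$$

Since $\mathcal H\ge\Phi$, the Gibbs variational principle gives $\Psi^*(m)\le D(p(\cdot\mid Y)\|p_{\widehat\theta})$. The mean of this divergence is $I(\lambda)+D(p\|p_{\widehat\theta})$. Taking $\tau=m$ in (9), we obtain

$$\mathbb E\Psi^\kappa(Y)\ge\lambda N-I(\lambda)-\delta^3N+\frac{\kappa N}2(1-q(\lambda)). \tag{10}$$

Since $\mathcal H\le\Phi+\delta^3N$, we also have $\log\mathbb Ee^{\Psi(\sqrt\lambda\xi)}\le\lambda N/2+\delta^3N$. Let $Z_a=a\lambda X+\sqrt\lambda\xi$. The Gibbs principle and Lemma 1(c) give

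$$\mathbb E\Psi(Z_a)\le\frac{(1+a^2)\lambda N}2-I(a^2\lambda)+\delta^3N. \tag{11}$$

We use these inequalities to control the norm of $\widehat m$ and its overlap with $X$. By (9), $\Psi^\kappa(Y)\le\Psi(Y)+\frac\kappa2(N-\|\widehat m\|^2)$. Comparing (10) with (11) at $a=1$ yields

$$\mathbb E\|\widehat m\|^2/N\le q(\lambda)+4\delta. \tag{12}$$

Now take $a=1-\delta$. Convexity, (10), (11) and Lemma 1(a) give

$$\delta\lambda\,\mathbb E[\widehat m\cdot X]\ge\mathbb E\Psi^\kappa(Y)-\mathbb E\Psi^\kappa(Z_a)\ge\frac N2\int_{a^2\lambda}^\lambda q(u)\,du-2\delta^3N-\frac{\kappa N}2 .$$

Because $q$ is nondecreasing, it follows that

$$2\,\mathbb E[\widehat m\cdot X]/N\ge(2-\delta)\,q(a^2\lambda)-5\delta/\lambda. \tag{13}$$

We have $Nb(\lambda)=\mathbb E\|\widehat m\|^2-2\mathbb E[\widehat m\cdot X]+Nq(\lambda)$, so (12) and (13) prove (8).

To integrate (8), note that $\int_0^L[q(\lambda)-q(a^2\lambda)]\,d\lambda\le(1-a^2)L\le2\delta L$. Since $b\le4$, the last term contributes at most $4\delta+5\delta\log(L/\delta)$. The bound on $B_L$ follows from $\log L\le L-1$. □

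## 4 Upper bounds from replicated MAP problems

We now construct a surrogate with the accuracy required by Theorem 3. Fix $0<\epsilon\le1$. Put $K=\lceil2\epsilon^{-1}\log(2/\epsilon)\rceil$, and let $M\ge2$ be the least integer with $4K\sqrt{(\log M)/M}\le\epsilon$. Take the rooted $M$-ary tree of depth $K$. Its number of leaves,

$$R=M^K=\exp O\big(\epsilon^{-1}\log^2(2/\epsilon)\big),$$

does not depend on $N$.

Give each nonroot vertex $v$ an independent vector $\xi_v\sim\mathcal N(0,\epsilon\,\mathrm{Id}_N)$. For a leaf $r$, let $g^r$ be the sum of these vectors along its path, and let $r(k)$ be its ancestor at depth $k$. Place a configuration $x^r$ at every leaf, and let $\bar x_v$ be the average of the configurations below $v$. Define

$$\mathcal R_\epsilon(\theta)=\epsilon N+\mathbb E\max_{x^1,\dots,x^R}\frac1R\sum_r\Big[\theta\cdot\phi(x^r)+g^r\cdot x^r-\frac\epsilon2\sum_{k=0}^{K-1}\|x^r-\bar x_{r(k)}\|^2\Big]. \tag{14}$$

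The total penalty is a nonnegative combination of the terms $\|x^r-x^{r'}\|^2$. Thus the maximum is a MAP problem on $R$ copies of $G$, with attractive couplings among the copies of each node.

**Theorem 4.** *The function $\mathcal R_\epsilon$ is convex. For every graph and every $\theta$,*

$$\Phi(\theta)\le\mathcal R_\epsilon(\theta)\le\Phi(\theta)+2\epsilon N .$$

*Proof.* Convexity is immediate from (14). Replacing each $\bar x_v$ by a free variable $u_v\in[-1,1]^N$ does not change the maximum. After expanding the squares, the maximum equals $\widehat F_{\rm root}(0)$, where $\widehat F_r(y)=\Phi_\infty(\theta+y)$ at the leaves and

$$\widehat F_v(y)=\max_{u\in[-1,1]^N}\Big\{\frac1M\sum_{c\text{ child of }v}\widehat F_c(y+\epsilon u+\xi_c)-\frac\epsilon2(N+\|u\|^2)\Big\}.$$

Define a deterministic recursion by $F_K(y)=\Phi_\infty(\theta+y)$ and

$$F_k(y)=\max_{u\in[-1,1]^N}\Big\{\mathbb EF_{k+1}(y+\epsilon u+\sqrt\epsilon\,\xi)-\frac\epsilon2(N+\|u\|^2)\Big\}.$$

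All of these functions are 1-Lipschitz in $\ell_1$. It suffices to prove that

$$\Phi(\theta)-\epsilon N\le F_0(0)\le\Phi(\theta),\qquad 0\le\mathbb E\widehat F_{\rm root}(0)-F_0(0)\le\epsilon N. \tag{15}$$

*Upper bound on $F_0$.* The Gibbs principle gives

$$\mathbb E\Phi(\theta+y+\epsilon u+\sqrt\epsilon\xi)-\frac\epsilon2\|u\|^2\le\log\mathbb Ee^{\Phi(\theta+y+\sqrt\epsilon\xi)}=\Phi(\theta+y)+\frac{\epsilon N}2.$$

By backward induction, $F_k(y)\le\Phi(\theta+y)$.

*Lower bound on $F_0$.* Let $X\sim p_\theta$, and realize $Y_\lambda$ as $\lambda X$ plus an independent Brownian motion. The innovation $U_\lambda=Y_\lambda-\int_0^\lambda m_u\,du$ is a Brownian motion for the filtration of $Y$. At step $k$, use the control $u=m_{k\epsilon}$ and the noise $U_{(k+1)\epsilon}-U_{k\epsilon}$, which is independent of the past. At the end, use the configuration $X$. With $L=K\epsilon$, this gives

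$$F_0(0)\ge\mathbb E\Big[\theta\cdot\phi(X)+U_L\cdot X-\frac\epsilon2\sum_{k=0}^{K-1}\|X-m_{k\epsilon}\|^2\Big].$$

By Lemma 1(a), $\mathbb E[U_L\cdot X]=N\int_0^L(1-q)=2I(L)$. Since $1-q$ is nonincreasing, the expected penalty is at most $I(L)+\epsilon N/2$. Lemma 1(b) now gives

$$F_0(0)\ge\theta\cdot P+H(p_\theta)-Ne^{-L/2}-\epsilon N/2\ge\Phi(\theta)-\epsilon N.$$

*Sampling error.* Fix $v$, $y$ and $u$. The average over the children of $v$ is a maximum of affine functions of the Gaussian vectors below $v$. There are $M^j$ such vectors at distance $j$, and each has a coefficient of norm at most $M^{-j}\sqrt N$. By Gaussian concentration, the centered average is sub-Gaussian with variance proxy $\epsilon N\sum_{j\ge1}M^{-j}\le2\epsilon N/M$.

A grid of $M^N$ points approximates each $u$ to within $1/M$ in every coordinate. The expected supremum over $u$ of the centered average is therefore at most

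$$2N\sqrt{\epsilon(\log M)/M}+2\epsilon N/M\le\epsilon N/K.$$

Backward induction shows that, for $v$ at depth $k$,

$$F_k(y)\le\mathbb E\widehat F_v(y)\le F_k(y)+(K-k)\epsilon N/K.$$

The left inequality comes from exchanging the maximum and the expectation. This proves (15). □

## 5 Tractable prediction

### 5.1 Basic set-up

Label each edge of $G$ either *free* or *attractive*. Let $\Theta_G^W$ be the set of parameters of width at most $W$ that are nonnegative on attractive edges. A class $\mathcal C$ of labeled graphs is *closed under replication* if the following operation preserves it: take any number of copies of a graph, and join the copies of each node by attractive edges.

A family of convex functions $F=(F_G)_{G\in\mathcal C}$ is *tractable* if the following holds for all fixed $\Delta$, $W$ and $\alpha>0$. Given $G\in\mathcal C$ of degree at most $\Delta$ and $\theta\in\Theta_G^W$, a randomized polynomial-time algorithm returns an affine function $A$, with slopes in $[-1,1]$, such that

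$$A\le F_G+\alpha N\ \text{ on }\Theta_G^W,\qquad A(\theta)\ge F_G(\theta)-\alpha N. \tag{16}$$

The failure probability must be reducible to $2^{-j}$ at a cost polynomial in $j$.

An approximate maximizer of a variational problem supplies such an affine function. In particular, $\Phi_\infty$ is tractable whenever a configuration within $\alpha N$ of the MAP value can be found in polynomial time for every fixed $\alpha$.

### 5.2 The characterization

---

**Algorithm 1 (Replicated pseudo-moment matching).** The inputs are $G$, empirical moments $\bar P$, a width $W$ and an accuracy $\delta\le1/2$. Put $\mathcal H=\mathcal R_{\delta^3/6}$ and $\kappa=\delta^2$.

1. Find $\widehat\theta\in\Theta_G^W$ that maximizes $\theta\cdot\bar P-\mathcal H(\theta)$ to within $\delta^3N/3$.
2. Given an observation $Y$, find $z\in[-\kappa,\kappa]^N$ that minimizes $\mathcal H(\widehat\theta+Y-z)+\|z\|^2/(2\kappa)$ to within $\delta^3N/3$. Output $z/\kappa$.

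---

**Theorem 5.** *Let $\mathcal C$ be closed under replication. The following are equivalent.*

*(a) The MAP value $\Phi_\infty$ is tractable on $\mathcal C$.*

*(b) The log partition function $\Phi$ is tractable on $\mathcal C$.*

*(c) For all $\Delta,W$ there is $W'$ such that, for every $\zeta\in(0,e^{-2}]$, some tractable family of surrogates with slack $\zeta$ has the following property. For each $G\in\mathcal C$ of degree at most $\Delta$ and each $\theta\in\Theta_G^W$, some $\widehat\theta$ of width at most $W'$ achieves $B_{\log(1/\zeta)}\le\zeta$ under $p_\theta$.*

*When these conditions hold, fix $\Delta,W,\delta$ and $L\ge1$. Algorithm 1, with observations truncated at a suitable constant, can be run in randomized polynomial time. If $p=p_\theta$ with $\theta\in\Theta_G^W$ and $\|\bar P-P\|_\infty\le\delta^3/(6W)$, then its output satisfies*

$$B_L=O\big(\delta L+\delta\log(1/\delta)\big),$$

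*with an absolute implied constant.*

Condition (c) does not require $\widehat\theta$ to be computable, so it covers every training procedure with bounded output. By Hoeffding's inequality, $O(W^2\delta^{-6}\log N)$ samples give the required moment accuracy with high probability.

*Proof.* (a)⇒(b). By Theorem 4, it suffices to show that each $\mathcal R_\epsilon$ is tractable. Truncate the entries of the vectors $g^r$ at a constant large enough that (14) changes by at most $\alpha N$. Each draw is then a MAP problem in $\mathcal C$ of bounded degree and width.

Apply (16) to this problem with accuracy $\alpha/R$, and restrict the resulting affine function to parameters obtained by varying $\theta$. Its slopes are averages over the copies, so they lie in $[-1,1]$. After restoring the constants in (14), its expectation satisfies (16) for $\mathcal R_\epsilon$ with accuracy $2\alpha$. Its intercept is $O(N)$. Averaging polynomially many draws therefore approximates this expectation to within $\alpha N$, uniformly on $\Theta_G^W$. Since $\alpha$ is arbitrary, $\mathcal R_\epsilon$ is tractable.

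(b)⇒(a). For a large constant $\beta$, use $0\le\Phi(\beta\theta)/\beta-\Phi_\infty(\theta)\le N(\log2)/\beta$.

(b)⇒(c). Take $\mathcal H=\Phi$ and $\widehat\theta=\theta$.

(c)⇒(b). Apply Theorem 2(b) with width $\max(W,W')$. It gives $|\mathcal H-\Phi|\le C\zeta^{1/5}N$ throughout $\Theta_G^W$, with $C$ independent of $\zeta$. An algorithm for (16) with $F=\mathcal H$ is thus also one for $F=\Phi$, with arbitrarily small additional error.

It remains to analyze Algorithm 1. The slope in (16) is a $2\alpha N$-approximate subgradient. Both steps optimize over explicit convex sets of polynomial diameter. Polynomially many projected subgradient iterations therefore reach accuracy $3\alpha N$, and we take $\alpha=\delta^3/9$.

Every parameter in $\Theta_G^W$ has $\ell_1$ norm at most $WN$. Adding the surrogate, optimization and moment errors gives

$$D(p_\theta\|p_{\widehat\theta})\le\frac{\delta^3N}3+\frac{\delta^3N}3+2WN\|\bar P-P\|_\infty\le\delta^3N.$$

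Thus Theorem 3 applies to the exact minimizer in step 2. By strong convexity, approximate minimization changes the output by at most $\delta N$ in squared norm. The exact output is $1/\kappa$-Lipschitz in $Y$. Truncating $Y$ at a constant depending on $L$ and $\delta$ therefore costs at most another $\delta N$ in mean square, for all $\lambda\le L$. The triangle inequality gives the stated bound. □

### 5.3 Attractive and mixed couplings

The experiments in [19] distinguish attractive from mixed couplings. For attractive couplings, no degree bound is needed, and the guarantee holds at each noise level separately.

**Corollary 2 (Attractive couplings).** *Let $G$ be any graph, and let $p=p_\theta$ with all $\theta_{st}\ge0$ and $w(\theta)\le W$. Suppose that $\|\bar P-P\|_\infty\le\delta^3/(6W)$. Then Algorithm 1, with all edges labeled attractive, runs in randomized time $\exp O(\delta^{-3}\log^2(2/\delta))\cdot\mathrm{poly}(N,W)$. It achieves $b(\lambda)=O(\delta+\delta/\lambda)$ for every $\lambda>0$.*

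*Proof.* Each maximum in (14) is a minimum cut problem [8], whatever the degree and the node parameters. It supplies an unbiased subgradient of $\mathcal H$ with entries in $[-1,1]$. The implementation above therefore needs neither a degree bound nor truncation.

The posterior is attractive, so its covariances lie in $[0,1]$ by the FKG inequality [6]. Lemma 1(a) gives

$$Nq'(\lambda)\le\mathbb E\,\mathrm{Var}\Big(\sum_sX_s\,\Big|\,Y_\lambda\Big)\le\mathbb E\Big(\sum_s\big(X_s-Y_{\lambda,s}/\lambda\big)\Big)^2=\frac N\lambda .$$

Hence $q(\lambda)-q((1-\delta)^2\lambda)\le4\delta$, and (8) completes the proof. □

The node parameters here may have either sign. For such models, approximating the partition function to small relative error is #BIS-hard [7].

For mixed couplings we use two known results. If $\Delta\ge3$ and $(\Delta-1)\tanh\beta>1$, consider zero-field models with $\theta_{st}=-\beta$ on $\Delta$-regular graphs. For some $c>0$, approximating their $\Phi$ within $cN$ is impossible in randomized polynomial time unless NP = RP [16]. If $(\Delta-1)\tanh\beta<1$, the partition function has a fully polynomial approximation scheme for degree at most $\Delta$, couplings $|\theta_{st}|\le\beta$ and arbitrary node parameters [22].

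**Corollary 3 (Mixed couplings).** *Fix $\Delta\ge3$, $\beta>0$ and $W\ge\Delta\beta$. Consider models of degree at most $\Delta$ and width at most $W$, with $|\theta_{st}|\le\beta$.*

*(a) If $(\Delta-1)\tanh\beta<1$, the guarantee of Algorithm 1 is attainable in polynomial time for fixed $\delta$ and $L$.*

*(b) If $(\Delta-1)\tanh\beta>1$ and NP ≠ RP, then for every $W'$ there is $\zeta>0$ with the following property. Every surrogate of slack $\zeta$ that can be evaluated within $\zeta N$ in randomized polynomial time has $B_{\log(1/\zeta)}>\zeta$ on some such model, for every $\widehat\theta$ of width at most $W'$.*

*Proof.* For (a), ratios of partition functions with pinned spins give $\nabla\Phi$. Run Algorithm 1 with $\mathcal H=\Phi$ and the additional constraints $|\theta_{st}|\le\beta$. If (b) failed for a sufficiently small $\zeta$, Theorem 2(b) would approximate $\Phi$ within $(C\zeta^{1/5}+\zeta)N<cN$, contradicting [16]. □

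## 6 The cost of convexity

The Bayes predictor is always the gradient of a convex function. One might therefore expect that restricting attention to such gradients loses nothing. The next result shows otherwise, even when condition (1) is dropped and the function is tuned to a single noise level. Let $r(\lambda)$ be the minimum mean squared error for one uniform spin.

**Theorem 6.** *Suppose that one-way functions secure against polynomial-size circuits exist. Then there are efficiently samplable distributions $p_N$ on $\{-1,1\}^N$ with the following properties, for every fixed $\lambda>0$.*

*(a) A polynomial-time algorithm recovers $X$ from $Y_\lambda$ with probability $1-o(1)$.*

*(b) Let $\Psi_N:\mathbb R^N\to\mathbb R$ be convex, with subgradients in $[-1,1]^N$. Suppose that it can be evaluated by circuits of size polynomial in $N$, the input length and the number of bits of accuracy. Then*

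$$\liminf_{N\to\infty}\frac1N\mathbb E\|X-\nabla\Psi_N(Y_\lambda)\|^2\ge r(\lambda).$$

*Proof.* Let $k=\lfloor N^{1/3}\rfloor$, and draw a uniform seed of $k$ spins. The first $k^2$ coordinates of $X$ repeat each seed spin $k$ times. The remaining coordinates, denoted $X'$, are the output of a pseudorandom generator [10] on that seed. Summing the observations of each repeated spin recovers the seed except with probability $ke^{-k\lambda/2}$. This proves (a).

For (b), fix $\kappa>0$ and define

$$Z=\big(0,\ (\lambda+\kappa)X'+\sqrt\lambda\,\xi'\big),$$

where primes denote the last $N-k^2$ coordinates. Then $Z=Y_\lambda+\kappa X-e$ with $\mathbb E\|e\|_1=O(k^2)=o(N)$. Smooth $\Psi_N$ as in (7), and let $\tau$ be the resulting gradient at $Z$. Then $\tau\in\partial\Psi_N(Z-\kappa\tau)$. With $\widehat m=\nabla\Psi_N(Y_\lambda)$, monotonicity of subgradients gives

$$(\tau-\widehat m)\cdot(\kappa X-\kappa\tau-e)\ge0.$$

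Expanding the square, we obtain

$$\|X-\widehat m\|^2\ge\|X-\tau\|^2-4\|e\|_1/\kappa. \tag{17}$$

The bounded statistic $\|X'-\tau'\|^2/N$ depends only on $X'$ and fresh noise. Convex minimization computes it within $o(1)$ by a polynomial-size circuit. By pseudorandomness, its mean changes by $o(1)$ when $X'$ is replaced by uniform spins. For uniform spins, $Z$ is a Gaussian observation at signal-to-noise ratio $(\lambda+\kappa)^2/\lambda$, so the mean is at least $r((\lambda+\kappa)^2/\lambda)-o(1)$. Apply (17), let $N\to\infty$, and then let $\kappa\to0$. □

Hiding a key in a few coordinates is a familiar device in separations between robust and ordinary classification [4]. Inequality (17) shows that a convex predictor can always be made robust in this sense, at an arbitrarily small cost in signal strength. A different barrier for convex methods, in linear regression, appears in [3].

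## 7 Discussion

The method of [19] is exact at one point, and the entropy gap at that point controls its integrated bias. Wrong parameters may reduce the bias of a fixed inference method, as in [18]. For bounded degree and bounded parameters, however, they cannot remove it across noise levels. On classes closed under replication, the bias can be removed efficiently by a surrogate exactly when the MAP value is tractable.

Several limits of these results should be kept in view. They concern binary variables, Gaussian observations and error averaged over nodes. The number of replicas is independent of $N$ but very large, so Algorithm 1 is not proposed as a practical method. The necessity statement uses a range of noise levels, and it does not cover predictors such as belief propagation stopped at a local optimum. Theorem 6 needs only one noise level, but its distribution is not a sparse pairwise model. We leave open whether the same separation holds for bounded-degree Ising models, and whether Theorem 2(b) has a useful analog for unbounded degree.
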